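# A Complexity Dichotomy for Minimax Regret Ordered Median Location with Uncertain Demands and Criteria

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimax regret location of one facility on a network when both the demands and the objective are uncertain. Each demand lies in an interval, and the λ-vector of the ordered median objective belongs to a given finite list. Let $s$ be the largest number of changes of value along a vertex of the convex hull of this list and the origin. We solve the problem exactly on general networks in time $C(s)|I|^{O(s+1)}$, where $|I|$ is the input size. This gives polynomial algorithms for the $k$-centrum and trimmed mean families with interval demands. Conversely, assume the Exponential Time Hypothesis, and consider any class of nonnegative lists that is closed under repeating every coordinate the same number of times. We prove that the problem is polynomial for this class only if $s$ is bounded, and that for convex criteria the exponent must grow linearly with $s$. When $s$ is unrestricted, the problem is NP-hard even for a single convex criterion on a tree.

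## 1 Introduction

A location model is built from data, such as the demands of the customers, and from a criterion that turns individual travel costs into one number. Either may be unknown when the site has to be chosen. The minimax regret approach lists the possible scenarios and selects a site whose largest loss, measured against the best site for each scenario, is smallest [14].

Most work on this approach fixes the criterion and lets each demand vary in an interval. Averbakh and Berman gave polynomial algorithms for the single facility center and median problems on general networks [3, 4], and faster ones followed [21]. Conde treated the centdian on trees [6]. With uncertain edge lengths, the center and median problems become NP-hard on general networks [2].

Puerto, Rodríguez-Chía and Tamir [18, 19] introduced the complementary model. Their demands are known, and their criterion is an unknown ordered median function. Such a function sorts the weighted distances in nondecreasing order and takes the scalar product with a vector $\lambda$; see [15]. The median, center, centdian, $k$-centrum and trimmed mean are special cases. They obtained strongly polynomial algorithms for several families of λ-vectors. Their method rests on a finite set of equilibrium points, which is determined by the demands and is no longer available when the demands vary.

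We are motivated by the question that these two lines of work leave: *for which criteria, or sets of criteria, can regret be minimized when the demands are uncertain too?* To our knowledge, no polynomial algorithm has been published for interval demands even for a single $k$-centrum or trimmed mean objective with general parameters.

The answer depends on the number of *steps* of $\lambda$, that is, the number of indices $i$ with $\lambda_i\ne\lambda_{i+1}$. All the classical criteria named above have at most two steps. We show that any fixed number of steps gives a polynomial problem. For nonnegative classes closed under replication, we show that no other case is polynomial unless the Exponential Time Hypothesis (ETH) fails. Replication repeats each entry of $\lambda$ the same number of times, so it applies the same criterion to a larger population. Table 1 collects the results. The parameter $s$ is defined in Section 3, and $\gamma>0$ is an absolute constant.

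**Table 1.** Results for interval demands. The lower bounds hold on trees with two non-leaf nodes.

| Criteria | Complexity |
|---|---|
| Any finite list, entries of any sign | $C(s)\lvert I\rvert^{O(s+1)}$ |
| $k$-centrum, trimmed mean and centdian families | polynomial |
| One convex vector, given in the input | NP-hard; testing for zero regret is coNP-hard |
| Replications of a fixed convex list, $s$ large | not $O(\lvert I\rvert^{\gamma s})$, under ETH |
| Replications of a fixed nonnegative list, $s$ large | not $O(\lvert I\rvert^{\gamma s^{1/3}})$, under ETH |
| A nonnegative class closed under replication | polynomial if and only if $s$ is bounded, under ETH |

The algorithm combines the threshold formula for sums of largest components [16], real algebraic geometry [5], and a proximity argument based on the Steinitz lemma. That use of the lemma is due to Eisenbrand and Weismantel [8]; see also [7].

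The lower bounds arise because, when many weighted distances are nearly equal, choosing the demands amounts to choosing a linear extension of an interval order. The closest hardness result we know is that of Ambühl et al. for scheduling with interval precedence constraints [1]. Our reduction is different, since it must work for arbitrary prescribed λ-values. Its first step uses the grouping idea of Pătraşcu and Williams [17].

Section 2 fixes the notation, and Section 3 defines the problem and reformulates the regret. Section 4 gives the algorithm. Section 5 proves the lower bounds and the dichotomy.

## 2 Notation

Let $G=(V,E)$ be a connected undirected graph with nodes $v_1,\dots,v_n$ and positive rational edge lengths. We write $A(G)$ for the set of all points on its edges and $d$ for the shortest path distance.

On each edge, $d(v_i,\cdot)$ has at most one breakpoint. The nodes, these breakpoints and the open subedges between them partition $A(G)$ into $O(n|E|)$ *cells*. We identify a point of a cell with its coordinate along an edge. On a cell, each $d(v_i,\cdot)$ is affine, and is either positive throughout or identically zero.

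For demands $w\in\mathbb R^n_{\ge0}$ and $x\in A(G)$, call $w_id(v_i,x)$ the *cost* of $v_i$. If $z_{(1)}\le\dots\le z_{(n)}$ are the sorted costs, the ordered median function is
$$f_{\lambda,w}(x)=\sum_{i=1}^n\lambda_i z_{(i)}.$$
The vector $\lambda$ is *convex* if $0\le\lambda_1\le\dots\le\lambda_n$. Its number of steps is denoted by $s(\lambda)$. Its *$r$-fold replication* $\lambda^{(r)}$ replaces each entry by $r$ consecutive copies, and $\Lambda^{(r)}=\{\lambda^{(r)}:\lambda\in\Lambda\}$.

Let $S_k(z)$ be the sum of the $k$ largest components of $z$, and let $a^+=\max\{a,0\}$. Then [16]
$$S_k(z)=\max_{|J|=k}\sum_{i\in J}z_i=\min_{t\in\mathbb R}\Big(kt+\sum_{i=1}^n(z_i-t)^+\Big).\tag{1}$$

## 3 The Problem with Uncertain Demands and Criteria

An instance $I$ consists of $G$, a rational box $W=\prod_i[w_i^-,w_i^+]\subset\mathbb R^n_{\ge0}$, and a nonempty finite list $\Lambda\subset\mathbb Q^n$. Its binary length is $|I|$. A *scenario* is a pair $(\lambda,w)\in\Lambda\times W$. The problem is
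$$R^*=\min_{x\in A(G)}R(x),\qquad R(x)=\max_{\lambda\in\Lambda}\ \max_{w\in W}\ \max_{y\in A(G)}\big(f_{\lambda,w}(x)-f_{\lambda,w}(y)\big).$$
All extrema are attained, by continuity and compactness.

The difference inside is linear in $\lambda$ and vanishes for $y=x$. Hence $R$ is unchanged if $\Lambda$ is replaced by $\operatorname{conv}(\Lambda\cup\{0\})$. In particular, a polytope of criteria can be specified by its vertices.

Call the nonzero vertices of $\operatorname{conv}(\Lambda\cup\{0\})$ *essential*. They can be found by linear programming, and the other vectors of $\Lambda$ do not affect $R$. We define
$$s(\Lambda)=\max\{s(\lambda):\lambda\text{ is essential}\},$$
with $s(\Lambda)=0$ in the trivial case $\Lambda=\{0\}$. Replication is an injective linear map that preserves the number of steps, so $s(\Lambda^{(r)})=s(\Lambda)$.

For the median, a worst scenario is always found at a corner of $W$. This can fail with just one step.

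**Example 1.** Place $v_1,v_2,v_3$ at the points $-1,0,2$ of a path. Let $\lambda=(0,1,1)$, $w_1\in[0,1]$, $w_2=2$ and $w_3=1$. Then $f(0)=w_1+2$. For $y\le0$ we have $f(y)\ge w_1(1+y)+2-y\ge f(0)$. For $y\ge0$ we have $f(y)\ge2-y+\max\{w_1(1+y),2y\}$, and so
$$f(0)-f(y)\le\min\{(1-w_1)y,\ w_1-y\}\le\frac{w_1(1-w_1)}{2-w_1}\le3-2\sqrt2.$$
Equality holds throughout for $w_1=2-\sqrt2$ and $y=\sqrt2-1$. Thus $v_2$ is optimal at both corners of $W$, yet $R(v_2)=3-2\sqrt2$.

We therefore allow algebraic numbers as output, each given by an integer polynomial and an isolating interval. Running times count bit operations.

We next separate the choices of the different demands. Fix $\lambda\ne0$ and put $\lambda_0=0$. Summation by parts gives
$$\sum_i\lambda_iz_{(i)}=\sum_i(\lambda_i-\lambda_{i-1})S_{n-i+1}(z)=\sum_{j=1}^pc_jS_{k_j}(z),$$
where all $c_j\neq0$ and $1\le p\le s(\lambda)+1$. Set $k=(k_1,\dots,k_p)$ and
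$$(a_{ij},b_{ij})=\begin{cases}|c_j|\,\big(d(v_i,x),\,d(v_i,y)\big)&\text{if }c_j>0,\\ |c_j|\,\big(d(v_i,y),\,d(v_i,x)\big)&\text{if }c_j<0.\end{cases}$$

A *labeling* $T$ gives each node $v_i$ a label $T_i\in\{0,1\}^p$. It is *feasible* if $\sum_iT_i=k$. For $t\in\mathbb R^p$ and a label $\tau$, define
$$g_i(\tau)=\max_{w_i^-\le\omega\le w_i^+}\ \sum_{j=1}^p\big(\tau_ja_{ij}\omega-(b_{ij}\omega-t_j)^+\big),\qquad \Phi_T(x,y,t)=\sum_{i=1}^ng_i(T_i)-k\cdot t.\tag{2}$$

**Lemma 1.** *For all $x,y\in A(G)$,*
$$\max_{w\in W}\big(f_{\lambda,w}(x)-f_{\lambda,w}(y)\big)=\max_{t\in\mathbb R^p}\ \max_{T\text{ feasible}}\Phi_T(x,y,t).$$

*Proof.* The difference on the left equals $\sum_j\big[S_{k_j}((w_ia_{ij})_i)-S_{k_j}((w_ib_{ij})_i)\big]$. Apply the first formula in (1) to the terms with a plus sign, and the second to those with a minus sign. The sets chosen in the first formula form a feasible labeling. Only maximizations remain, so they can be interchanged. For fixed $T$ and $t$, the maximization over $w$ separates by nodes. ∎

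## 4 Criteria with Few Steps

There are exponentially many feasible labelings, and the best one depends on the continuous variables $x,y,t$. We show that a short list contains a best labeling for all values of these variables.

We use the Steinitz lemma in the following form [10]. If finitely many vectors of $\mathbb R^p$ have maximum norm at most $1$ and sum zero, they can be ordered so that every partial sum has maximum norm at most $p$.

Consider real numbers $\hat g_i(\tau)$. Call them *generic* if, for each pair of labels $\tau\ne\tau'$, the $n$ *gains* $\hat g_i(\tau')-\hat g_i(\tau)$ are distinct. For $\pi\in\mathbb R^p$, let $T_i^\pi$ be the lexicographically first label maximizing $\hat g_i(\tau)-\pi\cdot\tau$.

Put $h=(4^p+1)(2p+1)^p$. For each ordered pair $\tau\neq\tau'$, select from the nodes with $T_i^\pi=\tau$ the $h$ of largest gain, or all of them if there are fewer. Ties are broken by index. Let $J^\pi$ be the set of all selected nodes, so that $|J^\pi|\le4^ph$.

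**Lemma 2.** *If $\hat g$ is generic, there is a vector $\pi$ such that some feasible labeling maximizing $\sum_i\hat g_i(T_i)$ agrees with $T^\pi$ outside $J^\pi$.*

*Proof.* Consider the linear relaxation in which each node receives a probability distribution on labels, and the expected labels sum to $k$. Let $\pi$ be optimal dual multipliers of these $p$ equations. By complementary slackness, an optimal solution uses only labels that maximize $\hat g_i(\tau)-\pi\cdot\tau$.

By genericity, two given labels are tied at no more than one node. Hence at most $4^p$ nodes have more than one maximizer, and
$$\Big\|k-\sum_iT_i^\pi\Big\|_\infty\le4^p.$$

Choose an optimal feasible labeling $T$ for which $D=\{i:T_i\ne T_i^\pi\}$ is smallest. For $i\in D$ put $u_i=T_i-T_i^\pi$. No nonempty subfamily of the $u_i$ has sum zero. Otherwise, restoring the labels $T_i^\pi$ on that subfamily would preserve feasibility, and it would not decrease the objective, because the terms in $\pi$ cancel.

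Append at most $4^p$ vectors from $\{-1,0,1\}^p$ to the $u_i$ so that the total is zero, and order all the vectors by the Steinitz lemma. The appended vectors divide the $u_i$ into at most $4^p+1$ stretches. Along one stretch the partial sums, including the one just before it, are distinct integer points of $[-p,p]^p$. Thus $|D|<h$.

Suppose that $i\in D\setminus J^\pi$, and put $\tau=T_i^\pi$ and $\tau'=T_i$. Then $h$ nodes were selected for $(\tau,\tau')$, each with larger gain than $i$. One of them, say $i'$, is not in $D$, so $T_{i'}=\tau$. Exchanging the labels of $i$ and $i'$ improves $T$, a contradiction. ∎

We apply the lemma to
$$\hat g_i(\tau)=g_i(\tau)+\epsilon\, i\sum_{j=1}^p2^j\tau_j.\tag{3}$$
For fixed $x,y,t$ and all small $\epsilon>0$, these numbers are generic, and every feasible labeling that is optimal for $\hat g$ is optimal for $g$.

We need three standard facts [5]. The first two concern $P\ge2$ polynomials of degree at most $\delta\ge1$ in $\ell$ variables, with integer coefficients of at most $L$ bits.

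- **(F1)** All sign vectors realized by the polynomials on $\mathbb R^\ell$ can be listed in time $(P\delta)^{O(\ell)}L^{O(1)}$.
- **(F2)** Within the same bound, one can compute a quantifier-free description of the projection, onto two coordinates, of a set given by a conjunction of sign conditions on them.
- **(F3)** For a first-order formula over the reals with a fixed number of variables and densely written polynomials, one can find in polynomial time an algebraic point satisfying it, or report that none exists.

Fix an essential $\lambda$ and two cells $X,Y$, and let $x\in X$ and $y\in Y$. The function maximized in (2) is piecewise linear in $\omega$. Its maximum is therefore attained at one of the *candidates* $w_i^-$, $w_i^+$ and $t_j/b_{ij}$, the last for $b_{ij}\not\equiv0$. An *expression* for node $i$ and label $\tau$ is a function
$$e=\sum_j\tau_ja_{ij}\omega-\sum_{j\in U}(b_{ij}\omega-t_j),$$
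where $\omega$ is a candidate and $U\subseteq\{1,\dots,p\}$. Let $\hat e$ be $e$ plus the perturbation in (3). Form the following functions:

1. the affine functions whose signs express $x\in X$ and $y\in Y$;
2. $\omega-w_i^-$, $\omega-w_i^+$ and $b_{ij}\omega-t_j$, for all $i,j$ and all candidates $\omega$ of node $i$;
3. $e-e'$, for any two expressions of one node;
4. $(\hat e-\pi\cdot\tau)-(\hat e'-\pi\cdot\tau')$, for any two expressions of one node, with labels $\tau,\tau'$;
5. $(\hat e_1-\hat e_2)-(\hat e_3-\hat e_4)$, where $e_1,e_2$ belong to one node and $e_3,e_4$ to another.

Their denominators are positive on $X\times Y$. Clearing them gives $2^{O(p)}n^2$ polynomials of bounded degree in the $2p+3$ variables $(x,y,t,\pi,\epsilon)$.

Groups 1–3 involve only $(x,y,t)$. Their signs tell which candidates lie in their intervals, which positive parts are active, and which candidate is best. So they determine an expression equal to $g_i(\tau)$ for every $i$ and $\tau$. The signs in groups 4 and 5 then determine $T^\pi$ and $J^\pi$.

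Use (F1) to list all realizable sign vectors $\sigma$ that have $x\in X$ and $y\in Y$. For each of them, list the feasible labelings $T$ that agree with $T^\pi$ outside $J^\pi$. There are at most $2^{p4^ph}$ such labelings. For each listed pair $(\sigma,T)$ define
$$Z_{\sigma,T}=\{(x,\rho):\ \exists\,(y,t)\text{ such that groups 1–3 have the signs in }\sigma\text{ and }\Phi_T(x,y,t)>\rho\}.$$

**Lemma 3.** *For a fixed cell $X$, the union of the sets $Z_{\sigma,T}$, over all essential $\lambda$, all cells $Y$ and all listed pairs, is $\{(x,\rho):x\in X,\ R(x)>\rho\}$.*

*Proof.* Every listed labeling is feasible, so $\Phi_T\le R(x)$ by Lemma 1. This gives one inclusion.

Conversely, given $x\in X$, choose an essential $\lambda$ and $y,t$ for which the best feasible labeling has $\Phi_T(x,y,t)=R(x)$. Choose a small $\epsilon>0$, and then $\pi$ as in Lemma 2. The sign vector at $(x,y,t,\pi,\epsilon)$ is listed, and so is a best labeling for it. ∎

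Under the sign conditions defining $Z_{\sigma,T}$, the function $\Phi_T$ is a known rational function. Multiply $\Phi_T-\rho$ by the product of all distances $d(v_i,x)$ and $d(v_i,y)$ that are not identically zero. The result is a polynomial of degree $O(n)$ in $p+3$ variables, with coefficients of polynomial length. By (F2), we obtain quantifier-free descriptions of all the sets $Z_{\sigma,T}$ in time $|I|^{O(p)}$ times a function of $p$.

By Lemma 3, the complement of their union in $X\times\mathbb R$ is the epigraph of $R$ on $X$. Being a lowest point of this epigraph is a first-order condition in four variables. Using (F3), we find such a point for every cell that has one. Since $R$ attains its minimum on $A(G)$, the best of these points is optimal. We have proved the following.

**Theorem 1.** *On a general network, with interval demands and any finite list $\Lambda$ of rational vectors, a minimax regret location and the value $R^*$ can be computed exactly in time $C(s)|I|^{O(s+1)}$. Here $s=s(\Lambda)$, $C$ is a computable function, and the constant in the exponent is absolute.*

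The $k$-centrum vectors $(0,\dots,0,1,\dots,1)$ and the centdian vectors $(\alpha,\dots,\alpha,1)$ have at most one step. The trimmed mean vectors $(0,\dots,0,1,\dots,1,0,\dots,0)$ have at most two.

Consider also the set $\{\lambda:a_i\le\lambda_i\le b_i,\ 0\le\lambda_1\le\dots\le\lambda_n\}$, with nonnegative bounds. Every entry of an extreme point of this set is one of the bounds [18]. If the bounds take $q$ distinct values, the set is therefore the convex hull of $n^{O(q)}$ easily listed vectors, each with fewer than $q$ steps.

**Corollary 1.** *With interval demands on a general network, the problem is polynomial for any list of $k$-centrum, trimmed mean and centdian criteria. It is also polynomial for convex criteria subject to lower and upper bounds that take a fixed number of distinct values.*

The factor $C(s)$ is large, and for the center and the median the specialized algorithms of [21] are much faster. We show next that the dependence of the exponent on $s$ cannot be avoided under ETH.

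## 5 Criteria with Many Steps

Throughout this section, $\Lambda\subset\mathbb Q^\nu_{\ge0}$ is finite, and $\mu$ is an essential vector with $s=s(\Lambda)$ steps. We construct hard instances whose list of criteria is a replication $\Lambda^{(r)}$.

Scaling $\Lambda$ only scales $R$, and deleting the zero vector does not change $R$. So we assume that $0\notin\Lambda$ and that all entries are integers in $[0,\Delta]$.

The construction has four parts. We first find a useful pattern among the steps of $\mu$. We then encode satisfiability as a placement problem, and encode that problem as the choice of a ranking. Finally, we build a tree whose minimax regret location reveals the value of the best ranking.

### 5.1 A Pattern Among the Steps

A *run* of $\mu$ is a maximal group of consecutive equal entries. Number the runs $0,\dots,s$, and let $\mu[\rho]$ be the value on run $\rho$. Given *prices* $\pi_0,\dots,\pi_s$, the *profit* of a number $h$ in run $\rho$ is $\mu[\rho]h-\pi_\rho$.

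A *ladder of size $k$* consists of

- runs $L_1<U_1<\dots<L_k<U_k<s$ with $U_i=L_i+1$,
- integer prices, and
- rationals $h_{ij}$, for $1\le i\le j\le k$, with denominators at most $\Delta$.

We require that, among all runs from $L_i$ to $U_j$, the profit of $h_{ij}$ is maximized exactly at $L_i$ and $U_j$.

**Lemma 4.** *If $s\ge4k^3$, or if $\mu$ is monotone and $s\ge2k$, a ladder of size $k$ can be found in polynomial time.*

*Proof.* We claim that the sequence $\mu[0],\dots,\mu[s-1]$, or its reverse, contains $k$ successive disjoint pairs of adjacent terms $(\alpha_i,\beta_i)$ with
$$\alpha_1\le\dots\le\alpha_k,\qquad\alpha_i<\beta_i.$$
This is clear if some $2k$ consecutive terms are monotone, which covers the second hypothesis.

Otherwise, let $v$ be the number of interior local minima. The sequence is covered by at most $2v+2$ monotone stretches, each with fewer than $2k$ terms. Hence $4k^3<4k(v+1)$ and $v\ge k^2$. By the Erdős–Szekeres theorem [9], the values of some $k$ local minima form a monotone sequence. Reverse the sequence if necessary so that they are nondecreasing, and pair each with its successor. This proves the claim.

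The definition of a ladder is symmetric under reversal of the runs $0,\dots,s-1$, so we may assume that no reversal was needed. Let $L_i,U_i$ be the runs of the $i$-th pair. With $P=2\Delta+k$, set
$$\pi_{L_i}=i,\qquad\pi_{U_j}=-P^j,\qquad h_{ij}=-\frac{P^j+i}{\beta_j-\alpha_i}\quad(i\le j).$$
The denominator lies in $[1,\Delta]$ and does not increase with $i$. So $h_{ij}$ is strictly decreasing in $i$. It is also strictly decreasing in $j$, since $|h_{i,j+1}|>P^{j+1}/\Delta>2P^j\ge|h_{ij}|$.

For $i'\le j'$, the profit of $h_{ij}$ in $U_{j'}$ minus its profit in $L_{i'}$ is
$$(\beta_{j'}-\alpha_{i'})(h_{ij}-h_{i'j'}).$$
Taking $(i',j')=(i,j)$ shows that $L_i$ and $U_j$ are tied. Taking $i'=i\le j'<j$ shows that $U_{j'}$ is worse than $L_i$. Taking $i<i'\le j'=j$ shows that $L_{i'}$ is worse than $U_j$. Give every other run an integer price greater than $k+\Delta\max|h_{ij}|$, which makes it worse as well. All numbers have polynomial length. ∎

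### 5.2 A Placement Problem

A *table problem* consists of functions $M_{cv}:\{1,\dots,N\}\to\{0,\dots,D\}$ and integers $K_c\in[0,qD]$, for $1\le c,v\le q$. It asks for $t_1,\dots,t_q\in\{1,\dots,N\}$ such that
$$\sum_{v=1}^qM_{cv}(t_v)\ge K_c\qquad(c=1,\dots,q).$$
We reduce from 1-in-3 SAT, which asks for a truth assignment making exactly one of the three literals of each clause true [20].

**Lemma 5.** *For any $q\ge2$, a 1-in-3 SAT formula with $m$ clauses can be converted into an equivalent table problem with $N,D\le2^{O(1+m/q)}$, in time polynomial in $m,q,N,D$.*

*Proof.* Adding unused variables, divide the variables into $q$ groups of size $\lceil3m/q\rceil$. Let $t_v$ index the assignments to group $v$. Divide the clauses as evenly as possible into $\lfloor q/2\rfloor$ groups, and let $D=4^{m'}$, where $m'$ is the largest size of a clause group.

Fix a clause group. Let $M_v(t)$ be the integer whose base-4 digits count, clause by clause, the literals made true by assignment $t$ to variable group $v$. No carries occur in $\sum_vM_v(t_v)$. The clause group is thus satisfied exactly when this sum equals the number $K$ having digit $1$ for each of its clauses.

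Write this equation as the two inequalities $\sum_vM_v(t_v)\ge K$ and $\sum_v(D-M_v(t_v))\ge qD-K$. Add a trivial inequality if $q$ is odd. ∎

Fix such a table problem and a ladder of size $k=3q$. A *mover* has a type $(i,j;\ell,u)$, with $1\le i\le j\le k$ and $1\le\ell,u\le N$, and must be placed in $L_i$ or in $U_j$. A placement is *valid* if there are thresholds $\theta_1,\dots,\theta_k\in\{1,\dots,N\}$ such that

- $\ell\le\theta_i$ for each mover placed in its run $L_i$, and
- $\theta_j\le u$ for each mover placed in its run $U_j$.

Put $Q_c=K_c+qDN$ and $Q=\sum_cQ_c$. Define the nondecreasing functions $\bar M_{cv}(t)=M_{cv}(t)+Dt$, with $\bar M_{cv}(0)=0$. Create the following movers.

- **(M1)** For all $c,v,\ell$: $\bar M_{cv}(\ell)-\bar M_{cv}(\ell-1)$ movers of type $(q+v,2q+c;\ell,N)$.
- **(M2)** For all $c,v$ and $u<N$: $D$ movers of type $(c,q+v;1,u)$.
- **(M3)** For each pair $(i,j)$ of the form $(c,2q+c)$, $(q+v,q+v)$, or $(q+v,q+v+1)$ with $v<q$: $2Q$ movers of type $(i,j;1,N)$.

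Their total number is $F=O(q^3DN)$.

In the *initial placement*, the movers (M1) are in $U_{2q+c}$, the movers (M2) are in $L_c$, and each family in (M3) is split equally between its two runs. The *quota* $\eta_\rho$ is the initial number of movers in run $\rho$, decreased by $Q_c$ if $\rho=L_c$ with $c\le q$, and increased by $Q$ if $\rho=L_{q+1}$. The quotas are nonnegative and sum to $F$.

**Lemma 6.** *The table problem has a solution if and only if some valid placement puts exactly $\eta_\rho$ movers in each run $\rho$.*

*Proof.* Call $\{L_c,U_{2q+c}\}$ *pool $c$*, and call $\{L_{q+v},U_{q+v}:1\le v\le q\}$ the *central pool*. Movers (M3) stay within one pool, and their pairs of runs form a spanning tree of each pool. Movers (M1) and (M2) with index $c$ start in pool $c$ and have their other run in the central pool.

The quotas force exactly $Q_c$ of the latter movers into the central pool. With $t_v=\theta_{q+v}$, the number that the thresholds allow there is
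$$\sum_v\big(\bar M_{cv}(t_v)+D(N-t_v)\big)=\sum_vM_{cv}(t_v)+qDN.$$
This must be at least $Q_c$, so $t$ solves the table problem.

Conversely, given a solution, set $\theta_{q+v}=t_v$ and all other thresholds to $1$. The initial placement is valid. For each $c$, transfer $Q_c$ allowed movers to the central pool. Each pool now has the right total, and the excesses of its runs over their quotas sum to at most $Q$.

Route the excesses to the deficits along the spanning tree of the pool. At most $Q$ units cross any tree edge. The routing can therefore be carried out by switching movers (M3), which no threshold restricts. ∎

### 5.3 A Ranking Problem

Let $r=2F+8$ and $n=\nu r$. The positions $(b-1)r+1,\dots,br$ form *block $b$*. We now view run $\rho$ as the corresponding set of $n_\rho\ge r$ positions of $\mu^{(r)}$.

There are $n$ *items*: the $F$ movers, and *anchors* numbered $1,\dots,n-F$. The first $n_0-\eta_0$ anchors have run $0$ as their *home*, the next $n_1-\eta_1$ have run $1$, and so on.

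Each item $e$ receives an interval $I_e=[I_e^-,I_e^+]$. Anchor $a$ receives $[2(N+1)a,\ 2(N+1)a+1]$. Let $o_i$ be the left endpoint for the last anchor with home $L_i$. A mover of type $(i,j;\ell,u)$ receives $[o_i+2\ell,\ o_j+2u+1]$. All left endpoints are even, and all right endpoints are odd.

A *ranking* is a bijection $\operatorname{pos}$ from the items to $\{1,\dots,n\}$ such that
$$\operatorname{pos}(e)<\operatorname{pos}(e')\quad\Longrightarrow\quad I_e^-<I_{e'}^+.$$
In other words, items with disjoint intervals appear in the order of their intervals. Every ranking has two properties.

- **(P1)** Anchor $a$ has a position in $[a,a+F]$. Indeed, the anchors keep their order, and there are $F$ movers.
- **(P2)** A mover of type $(i,j;\ell,u)$ lies in one of the runs from $L_i$ to $U_j$. Indeed, it follows all anchors with home at most $L_i$, and there are at least $\sum_{\rho<L_i}n_\rho+r-F$ of those. Symmetrically, it precedes all anchors with home at least $U_j$.

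Next we give each item a number $h_e$. A mover of type $(i,j;\ell,u)$ gets $h_{ij}$.

For an anchor $a$ with home $\rho$, the range $[a,a+F]$ meets that run, because it contains the position $a+\sum_{\rho'<\rho}\eta_{\rho'}$. It meets at most one other run, which is then adjacent and has a different value. In that case, choose an integer $h_a$ of polynomial length whose profit is strictly larger in the home run. Otherwise put $h_a=0$.

The *preferred* runs of a mover are its runs $L_i$ and $U_j$. The preferred run of an anchor is its home. Let $\Gamma_0$ be $\sum_\rho n_\rho\pi_\rho$ plus the sum, over all items, of the profit of $h_e$ in a preferred run. For $\lambda\in\Lambda$ and a ranking, define
$$\operatorname{val}(\lambda,\operatorname{pos})=\sum_e\lambda^{(r)}_{\operatorname{pos}(e)}h_e.$$

**Lemma 7.** *The maximum of $\operatorname{val}(\mu,\operatorname{pos})$ over all rankings equals $\Gamma_0$ if the table problem has a solution. Otherwise it is at most $\Gamma_0-1/\Delta$.*

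*Proof.* The value equals $\sum_\rho n_\rho\pi_\rho$ plus the profits of the items in the runs they occupy. By (P1), (P2) and the ladder property, the preferred runs of an item are exactly the most profitable ones available to it. Any loss is at least $1/\Delta$, since $h_e$ has denominator at most $\Delta$. It remains to show that the table problem is solvable exactly when some ranking puts all items in preferred runs.

In such a ranking the anchors are at home, so the movers meet the quotas. Let $\theta_i$ be the largest $\ell$ of a mover in $L_i$, or $1$ if there is none. A mover in $L_i$ with parameter $\ell$ precedes any mover in $U_i$ with parameter $u$. Hence $o_i+2\ell<o_i+2u+1$, that is, $\ell\le u$. The placement is valid, and Lemma 6 gives a solution.

Conversely, take a valid placement meeting the quotas. Give each anchor its left endpoint, each mover in $L_i$ the point $o_i+2\theta_i$, and each mover in $U_j$ the point $o_j+2\theta_j+1$. These points lie in the items' intervals. Sorting them gives a ranking, since a left endpoint never equals a right endpoint. This ranking lists the $n_0$ items intended for run $0$, then the $n_1$ items intended for run $1$, and so on. ∎

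We now make $\mu$ the best vector of $\Lambda$. Call anchor $a$ *settled in block $b$* if $(b-1)r<a\le br-F$. Such an anchor always lies in block $b$ and has $h_a=0$. Each block has $r/2+4$ settled anchors.

Let $b^*$ be the last coordinate at which some vector of $\Lambda$ is positive. Put $a^*=b^*r-F$, an anchor settled in block $b^*$.

- **(P3)** The intervals of anchors $1$ and $2$ lie to the left of those of all movers. The intervals of the anchors $a\ge a^*$ lie to their right. In particular, $a^*$ always has position $b^*r$.

The first statement holds because anchors $1$ and $2$ have home $0$. For the second, $U_k$ is not the last run, so it lies within the first $b^*$ blocks. At most $(b^*-1)r<a^*$ anchors therefore have a home before $U_k$.

In each block $b\le b^*$, choose a settled anchor other than $1$, $2$ and $a^*$, and change its number from $0$ to $\varphi_b$. This adds $\varphi\cdot\lambda$ to $\operatorname{val}(\lambda,\operatorname{pos})$ for every $\lambda\in\Lambda$ and every ranking. With the new numbers, put
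$$\Gamma=\max_{\lambda\in\Lambda}\ \max_{\operatorname{pos}}\ \operatorname{val}(\lambda,\operatorname{pos}),\qquad\Gamma_1=\Gamma_0+\varphi\cdot\mu.$$

Let $H$ be the value of $\sum_e|h_e|$ before the change. Since $\mu$ is essential, linear programming gives a rational $\varphi$ with
$$\varphi\cdot\mu\ge\varphi\cdot\lambda+2\Delta H+1\qquad\text{for all }\lambda\in(\Lambda\cup\{0\})\setminus\{\mu\}.\tag{4}$$
The old values were at most $\Delta H$ in absolute value. With this $\varphi$, therefore, $\Gamma\ge1$ and the maximum is attained at $\mu$. By Lemma 7,
$$\Gamma=\Gamma_1\ \text{ if the table problem is solvable},\qquad\Gamma\le\Gamma_1-1/\Delta\ \text{ otherwise}.\tag{5}$$

### 5.4 The Tree

Give each item a sign $\sigma_e$. Anchors $1$ and $2$ get sign $0$. Sign $-1$ goes to $(r-2)/2$ settled anchors of block $1$ and to $r/2$ settled anchors of every other block, avoiding $1$, $2$ and $a^*$. All remaining items get $+1$. In every ranking, the signs in each block sum to zero.

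Let $Z$ be the largest interval endpoint, and define
$$\Theta=\Big\lceil\Delta\Big(1+\sum_e|h_e|\Big)\Big\rceil,\quad\tau=\frac1{4\Delta},\quad\kappa=\frac{\tau}{8\Theta^2},\quad\delta=\frac{\kappa^3}{2n\Delta Z},\quad\varepsilon=\frac{\delta}{5n}.$$
Note that $|\operatorname{val}|\le\Theta$ and $\kappa|h_e|\le1/32$.

The nodes of the tree are the $n$ items. Anchors $1$ and $2$ are *hubs* of demand zero. They are the ends $0$ and $\varepsilon$ of a *central edge* $[0,\varepsilon]$.

Every other item $e$ is a leaf. If $\sigma_e=1$, it is attached to hub $0$ by an edge of length $d_e$. If $\sigma_e=-1$, it is attached to hub $\varepsilon$ by an edge of length $d_e-\varepsilon$. Its distance from $x\in[0,\varepsilon]$ is thus $d_e+\sigma_ex$. The lengths and demands are as follows.

- Anchor $a^*$ has $d_e=2$ and demand interval $[1,2]$.
- Each anchor $a>a^*$ has $d_e=3$ and demand $2$.
- Every other leaf is called *ordinary*. It has $d_e=1/(1-\sigma_e\kappa h_e)$ and demand $w_e=(1+\delta z_e)/d_e$, where $z_e$ ranges over $I_e$.

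All leaf demands lie in $[1/2,2]$. The list of criteria is $\Lambda^{(r)}$. Put $\bar\lambda=\max_{\lambda\in\Lambda}\lambda_{b^*}$, so that $1\le\bar\lambda\le\Delta$.

**Lemma 8.** *For any choice of $\varphi$, the following hold.*

*(a) In every scenario, the objective strictly increases along each leaf edge, away from the hub.*

*(b) In every scenario, all slopes of the objective on $[0,\varepsilon]$ lie between $-\kappa\Gamma-\kappa^3$ and $\bar\lambda+2\kappa\Theta$.*

*(c) In some scenario the objective is affine on $[0,\varepsilon]$ with slope at most $-\kappa\Gamma+\kappa^3$. In another it is affine there with slope at least $\bar\lambda-2\kappa\Theta>0$.*

*Proof.* (a) Along a leaf edge, one cost falls at rate at most $2$, the two hub costs stay zero, and all other costs rise at rate at least $1/2$. A block carrying the largest entry $\lambda_{\max}>0$ of $\lambda$ contains at least $r-3$ rising costs. The slope is therefore at least $\lambda_{\max}((r-3)/2-2)>0$.

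(b) On the central edge, the cost of an ordinary leaf is within $2\varepsilon$ of $1+\delta z_e$, and so lies in $(0,2)$. The cost of $a^*$ lies in $[2,5)$, and the later anchors cost more than $5$. The sorted order thus consists of the hubs, the ordinary leaves, $a^*$, and the later anchors. The hubs are tied and the later anchors have multiplier zero, so we may list both groups by index.

If an ordinary leaf $e$ precedes an ordinary leaf $e'$, then $z_e\le z_{e'}+4\varepsilon/\delta<z_{e'}+1$. By integrality and parity, $I_e^-<I_{e'}^+$. Together with (P3), this shows that the order is a ranking.

The cost of an ordinary leaf has slope $\sigma_ew_e=(\sigma_e-\kappa h_e)(1+\delta z_e)$. The signs cancel in each block, and $h_e=0$ for the hubs and for $a^*$. Hence, on any subinterval where the order is constant, the objective has slope
$$\lambda_{b^*}(w_{a^*}-1)-\kappa\operatorname{val}(\lambda,\operatorname{pos})+\mathrm{err},\qquad|\mathrm{err}|\le2n\Delta\delta Z=\kappa^3.\tag{6}$$
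This gives (b).

(c) Given a ranking, put
$$z_e=\max\{I_{e'}^-:\operatorname{pos}(e')\le\operatorname{pos}(e)\}+\operatorname{pos}(e)/n.$$
The maximum is at most $I_e^+-1$, so $z_e\in I_e$. Successive values differ by at least $1/n$, and $\delta/n>4\varepsilon$. The ordinary leaves therefore keep the given order on the whole central edge, and the objective is affine there.

For the first scenario, apply (6) with $w_{a^*}=1$ and a pair $(\lambda,\operatorname{pos})$ attaining $\Gamma$. For the second, take $w_{a^*}=2$, any ranking, and a vector with $\lambda_{b^*}=\bar\lambda$. ∎

**Lemma 9.** *Let $\varphi$ satisfy (4). Every minimax regret location $x^*$ lies on the central edge, and*
$$\Big|\frac{\bar\lambda x^*}{\varepsilon\kappa}-\Gamma\Big|<\tau,\qquad\Big|\frac{R^*}{\varepsilon\kappa}-\Gamma\Big|<\tau.$$

*Proof.* By Lemma 8(a), both $x^*$ and the optimal location of every scenario lie in $[0,\varepsilon]$. For $x$ in this interval, write $\zeta=\bar\lambda x/(\varepsilon\kappa)$ and $\tilde R(\zeta)=R(x)/(\varepsilon\kappa)$.

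Part (b) of Lemma 8 bounds the regret against any $y\le x$ and any $y\ge x$. Part (c) gives lower bounds, using $y=0$ and $y=\varepsilon$. With $\psi(\zeta)=\Gamma-\kappa\Gamma\zeta/\bar\lambda$, we obtain
$$\max\{(1-2\kappa\Theta)\zeta,\ \psi(\zeta)-\kappa^2\}\ \le\ \tilde R(\zeta)\ \le\ \max\{(1+2\kappa\Theta)\zeta,\ \psi(\zeta)+\kappa^2\}.$$

Recall that $1\le\Gamma\le\Theta$ and $\kappa\Theta^2=\tau/8$. At $\zeta_0=\Gamma-\tau/2$ we have $(1+2\kappa\Theta)\zeta_0\le\Gamma-\tau/4$ and $\psi(\zeta_0)\ge\Gamma-\tau/8$. Thus
$$\tilde R(\zeta_0)\le\psi(\zeta_0)+\kappa^2\le\Gamma+\kappa^2.$$

If $\zeta\le\Gamma-\tau$, then $\tilde R(\zeta)-\tilde R(\zeta_0)\ge\kappa\tau/(2\Delta)-2\kappa^2$. This is positive because $\kappa\le\tau/(8\Delta)$.

If $\zeta\ge\Gamma+\tau$, then $\tilde R(\zeta)\ge\Gamma+\tau-4\kappa\Theta^2=\Gamma+\tau/2>\tilde R(\zeta_0)$.

Every minimizer therefore satisfies $|\zeta-\Gamma|<\tau$. Its value lies between $\psi(\Gamma+\tau)-\kappa^2\ge\Gamma-\tau/4-\kappa^2$ and $\Gamma+\kappa^2$, which proves the second inequality. ∎

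By (5) and Lemma 9, either an optimal location or the optimal value decides the table problem. It suffices to compare the corresponding estimate of $\Gamma$ with the known rational $\Gamma_1-2\tau$.

### 5.5 The Dichotomy

Given a formula with $m\ge2$ clauses, take $q=m$ and $\Lambda=\{\mu\}$ with $\mu=(0,1,\dots,6q)$. Then $N$ and $D$ are bounded, Lemma 4 supplies a ladder of size $3q$, and the whole construction takes polynomial time. This proves NP-hardness.

For a single vector, (5) holds for every $\varphi$. So we may instead choose $\varphi$ as the multiple of the $b^*$-th unit vector for which $\Gamma_1=1/(2\Delta)$. There are two cases.

- If the formula is unsatisfiable, then $\Gamma\le-1/(2\Delta)$. By Lemma 8(a) and (b), hub $0$ is optimal in every scenario, so $R^*=0$.
- If it is satisfiable, then $\Gamma=1/(2\Delta)$. By Lemma 8(a) and (c), each hub is the unique optimum of some scenario, so $R^*>0$.

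**Theorem 2.** *With interval demands, it is NP-hard to find a minimax regret location, even for a single convex vector $\lambda$ given in the input and a tree with two non-leaf nodes. For such instances, deciding whether $R^*=0$ is coNP-hard. Hence the value $R^*$ cannot be approximated within any factor in polynomial time, unless P = NP.*

Now fix $\Lambda$ and let the formula grow. Assume ETH [11], the hypothesis that for some $c>0$ there is no $O(2^{c\ell})$ algorithm for 3-SAT with $\ell$ variables. The sparsification lemma [12] and the standard linear-size reduction from 3-SAT [13, 20] then give a constant $\gamma_0>0$ such that 1-in-3 SAT with $m$ clauses has no $O(2^{\gamma_0m})$ algorithm.

By Lemma 4 we may take $q=\lfloor(s/4)^{1/3}/3\rfloor$ in general, and $q=\lfloor s/6\rfloor$ if the vectors of $\Lambda$ are monotone. The tree has $n=O(DN)$ nodes, and its data have $O(\log n)$ bits each, with constants depending on $\Lambda$. Its size is therefore $O(2^{c_1m/q})$, and it is built in time $2^{c_1m/q}m^{O(1)}$, where $c_1$ is an absolute constant.

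Suppose that these instances could be solved in time $O(|I|^{\gamma' q})$. The final comparison with a rational takes time polynomial in the lengths of the output and of the instance. The formula would then be decided in time $2^{O(\gamma'm+m/q)}m^{O(1)}$, with an absolute constant in the first exponent. This contradicts ETH when $\gamma'$ is small enough and $q$ is large enough.

**Theorem 3.** *Assume ETH. There are constants $\gamma>0$ and $s_0$ with the following property. Let $\Lambda$ be any fixed finite set of nonnegative rational vectors with $s=s(\Lambda)\ge s_0$. Consider the instances with interval demands, on trees with two non-leaf nodes, whose list of criteria is a replication of $\Lambda$. For these instances, neither an optimal location nor $R^*$ can be computed in time $O(|I|^{\gamma s^{1/3}})$. If the vectors of $\Lambda$ are monotone, and in particular if they are convex, the same holds for time $O(|I|^{\gamma s})$.*

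Thus the exponent in Theorem 1 is optimal up to a constant factor for the replications of every convex list with $s\ge s_0$. Moreover, if a nonnegative class is closed under replication and has unbounded $s$, Theorem 3 rules out every polynomial bound for it. Together with Theorem 1, this gives our main result.

**Theorem 4.** *Assume ETH. Let $\mathcal C$ be any class of finite sets of nonnegative rational vectors that is closed under replication. The single facility minimax regret ordered median problem with interval demands and $\Lambda\in\mathcal C$ is solvable in polynomial time if and only if*
$$\sup_{\Lambda\in\mathcal C}s(\Lambda)<\infty.$$
*The condition is the same on general networks and on trees.*

The lower bounds use both nonnegativity and replication. They do not classify families such as $\lambda=(1,2,\dots,n)$, which are not closed under replication. For nonmonotone lists they leave the best exponent between orders $s^{1/3}$ and $s$.

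## References

1. Ambühl, C., Mastrolilli, M., Mutsanas, N., Svensson, O.: On the approximability of single-machine scheduling with precedence constraints. Math. Oper. Res. 36, 653–669 (2011)
2. Averbakh, I.: Complexity of robust single facility location problems on networks with uncertain edge lengths. Discrete Appl. Math. 127, 505–522 (2003)
3. Averbakh, I., Berman, O.: Minimax regret p-center location on a network with demand uncertainty. Location Sci. 5, 247–254 (1997)
4. Averbakh, I., Berman, O.: Minmax regret median location on a network under uncertainty. INFORMS J. Comput. 12, 104–110 (2000)
5. Basu, S., Pollack, R., Roy, M.-F.: Algorithms in Real Algebraic Geometry, 2nd edn., Chapters 11, 13 and 14. Springer (2006)
6. Conde, E.: A note on the minmax regret centdian location on trees. Oper. Res. Lett. 36, 271–275 (2008)
7. Cslovjecsek, J., Eisenbrand, F., Hunkenschröder, C., Rohwedder, L., Weismantel, R.: Block-structured integer and linear programming in strongly polynomial and near linear time. In: Proc. SODA (2021)
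8. Eisenbrand, F., Weismantel, R.: Proximity results and faster algorithms for integer programming using the Steinitz lemma. ACM Trans. Algorithms 16(1) (2020)
9. Erdős, P., Szekeres, G.: A combinatorial problem in geometry. Compositio Math. 2, 463–470 (1935)
10. Grinberg, V.S., Sevast'yanov, S.V.: Value of the Steinitz constant. Funct. Anal. Appl. 14, 125–126 (1980)
11. Impagliazzo, R., Paturi, R.: On the complexity of k-SAT. J. Comput. Syst. Sci. 62, 367–375 (2001)
12. Impagliazzo, R., Paturi, R., Zane, F.: Which problems have strongly exponential complexity? J. Comput. Syst. Sci. 63, 512–530 (2001)
13. Garey, M.R., Johnson, D.S.: Computers and Intractability. Freeman (1979)
14. Kouvelis, P., Yu, G.: Robust Discrete Optimization and Its Applications. Kluwer (1997)
15. Nickel, S., Puerto, J.: Location Theory: A Unified Approach. Springer (2005)
16. Ogryczak, W., Tamir, A.: Minimizing the sum of the k largest functions in linear time. Inform. Process. Lett. 85, 117–122 (2003)
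17. Pătraşcu, M., Williams, R.: On the possibility of faster SAT algorithms. In: Proc. SODA (2010)
18. Puerto, J., Rodríguez-Chía, A.M., Tamir, A.: New results on minimax regret single facility ordered median location problems on networks. In: Proc. ESA, LNCS 4698. Springer (2007)
19. Puerto, J., Rodríguez-Chía, A.M., Tamir, A.: Minimax regret single-facility ordered median location problems on networks. INFORMS J. Comput. 21, 77–87 (2009)
20. Schaefer, T.J.: The complexity of satisfiability problems. In: Proc. STOC, 216–226 (1978)
21. Yu, H.-I., Lin, T.-C., Wang, B.-F.: Improved algorithms for the minmax-regret 1-center and 1-median problems. ACM Trans. Algorithms 4(3) (2008)
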